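# Coverage from Bounded Features Provably Suffices for Markov Decision Processes with Neural Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. (2023) prove that their algorithm ELNF learns Markov decision processes (MDPs) with neural dynamics at a rate that is free of the Eluder dimension. We give a short, self-contained proof of this theorem for the same algorithm, assumptions and tuning parameters. The proof starts from the observation that bounded features keep every transition density, true or learned, within a constant factor of the uniform density. Optimism is therefore not needed, and it is enough to bound the model error and the bonus under one fixed distribution per step. A single scalar concentration inequality gives both bounds. The argument also improves the factor $H^5|\mathcal A|^2$ to $H^2|\mathcal A|$ and extends the range of the entropy exponent from $\gamma<1/2$ to $\gamma<2$.

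**Keywords:** Reinforcement Learning, Representation Learning, Concentrability.

## 1 Introduction

Guarantees for reinforcement learning (RL) with general function classes often involve the Eluder dimension, which can be exponentially large for neural networks. Zheng et al. (2023) avoid it for MDPs whose transition density is a normalized Gaussian kernel evaluated at two unknown feature maps. Their algorithm, *Exploration with Learnable Neural Features* (ELNF), fits the model and then plans with a kernel bonus built from the fitted features.

Their analysis fills six appendices. It shows that the bonus makes the fitted model nearly optimistic, and it transfers the bonus from the learned features to the true ones. These steps rest on two one-step backward inequalities and on uniform concentration of covariance operators. The analysis also uses bracketing entropy for the likelihood and scattered data approximation for the kernel spectrum. This leads to the following question:

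*How much of this machinery does the theorem need?*

We show that all of it can be removed. Under the hypotheses of the theorem, the state distributions of all policies in all candidate models are mutually comparable. Since ELNF samples some actions uniformly, its data cover every policy from the first iteration. The bonus can then be treated as a perturbation of the reward, and we only have to show that it is small.

**Contributions.** First, we reduce the theorem to estimation under a fixed distribution (Lemma 6.1). Second, we bound the reward error, the transition error and the bonus by one application each of the same inequality (Lemma 6.2). Third, we obtain a sharper bound, which holds for every choice of the constants in the tuning parameters. The only facts used without proof are textbook ones: Markov's inequality, Cauchy–Schwarz, the Schur complement formula, Hadamard's determinant inequality, and the optimality of dynamic programming.

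### 1.1 Related Work

The closest work is Zheng et al. (2023), which contains the only earlier proof of the theorem that we know of. It adapts the optimism argument of Uehara et al. (2022) for low-rank MDPs, of which Ren et al. (2023) give another kernel version. Huang & Cheng (2026) obtain near-optimal rates for low-rank MDPs with a different algorithm and a finite model class. These other results do not cover ELNF.

Our approach comes from batch RL. Lemma 6.1 verifies a two-sided form of the concentrability condition of Munos (2003); see also Xie & Jiang (2021, Assumption 1). Zheng et al. record the lower bound on the densities in the proof of their Lemma G.3, where it serves to bound a covering number. What we add is the observation that this bound makes the exploration analysis unnecessary.

The remaining techniques are known, and we reprove the forms we need. The value comparison is the simulation lemma (Kearns & Singh, 2002). The exponential moment argument for maximum likelihood follows Zhang (2006) and Agarwal et al. (2020). Bounding a final bonus by the average of the earlier ones appears in Wang et al. (2020), and for fixed linear features under coverage in Z. Zheng (2026, Lemma A.4). The log-determinant bound for the Gaussian kernel is due to Srinivas et al. (2010). We prove it by applying the finite-rank splitting of Vakili et al. (2021) to the classical Taylor expansion of the kernel.

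### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $z=(s,a)$ for a state-action pair, $\mathcal U(\cdot)$ for a uniform distribution, and $\nu(f)=\int f\,d\nu$. The norm $\|\cdot\|$ is Euclidean or Hilbertian, and $\|f\|_\infty=\sup_x\|f(x)\|$. The relation $x\lesssim y$ means $x\le Cy$ for some $C$ that depends only on the constants $m,R,C_{\rm net},C',C''$ introduced below. All functions and selections are measurable.

## 2 Preliminary

An episodic MDP has a state space $\mathcal S\subset\mathbb R^d$, a finite action space $\mathcal A$, a horizon $H$ and a fixed initial state $s_{\rm init}$. At step $h$, the pair $z_h=(s_h,a_h)$ yields the deterministic reward $r_h^*(z_h)\in[0,1]$ and the next state $s_{h+1}\sim\mathcal P_h^*(\cdot\mid z_h)$. For a Markov policy $\pi$, rewards $r=\{r_h\}$ and transitions $\mathcal P=\{\mathcal P_h\}$, let
$$
J(\pi;r,\mathcal P)=\mathbb E_{\pi,\mathcal P}\sum_{h=1}^H r_h(z_h).
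$$
This quantity is linear and monotone in $r$. The policy $\pi^*$ maximizes $J(\cdot\,;r^*,\mathcal P^*)$.

## 3 Markov Decision Processes with Neural Dynamics

Let $K(x,y)=\exp(-\|x-y\|^2/2)$ and $\mu=\mathcal U(\mathcal S)$. Densities and $L^1$ norms on $\mathcal S$ are taken with respect to $\mu$. The learner knows a reward class $\mathcal R$, a class $\Phi$ of maps $\mathcal S\times\mathcal A\to\mathbb R^m$, and a class $\Psi$ of maps $\mathcal S\to\mathbb R^m$.

**Definition 3.1** (Zheng et al., 2023). *Let $\mathcal M$ consist of the transition densities*
$$
\mathcal P_{\phi,\psi}(s'\mid z)=\frac{K(\phi(z),\psi(s'))}{\int K(\phi(z),\psi(t))\,\mu(dt)},\qquad \phi\in\Phi,\ \psi\in\Psi. \tag{3.1}
$$
*The MDP has neural dynamics if $r_h^*\in\mathcal R$ and $\mathcal P_h^*\in\mathcal M$ for every $h\in[H]$.*

## 4 Algorithm

We recall ELNF. It starts from the uniform policy $\pi^1$ and repeats four steps for $n=1,\dots,N$.

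**Sampling Scheme.** For each $j\in\{-1,\dots,H\}$, ELNF runs a fresh episode that follows $\pi^n$ through step $j$ and acts uniformly at steps $j+1$ and $j+2$. Steps outside $[H]$ are dummy steps. For $i\in\{0,1,2\}$, let $(z_{h,i}^n,r_{h,i}^n,\bar s_{h,i}^n)$ be the pair, reward and next state seen at step $h$ of episode $j=h-i$. The tuples with $i=1$ and $i=2$ thus come from different episodes, and each has a uniform action at step $h$.

**Model Estimation.** For each $h$, ELNF computes exact solutions
$$
\widehat r_h^n\in\operatorname*{argmin}_{r\in\mathcal R}\sum_{\tau=1}^n\sum_{i=1}^2\big(r(z_{h,i}^\tau)-r_{h,i}^\tau\big)^2,\qquad
\widehat{\mathcal P}_h^n\in\operatorname*{argmax}_{\mathcal P\in\mathcal M}\sum_{\tau=1}^n\sum_{i=1}^2\log\mathcal P(\bar s_{h,i}^\tau\mid z_{h,i}^\tau).
$$
Let $\phi_h^n$ and $\psi_{h+1}^n$ be the features of $\widehat{\mathcal P}_h^n$.

**Exploration Bonus.** Fix $h$ and write $z^\tau=z_{h,1}^\tau$. For $\phi\in\Phi$, define $v_0[\phi]=1$ and
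$$
v_n[\phi](z)=1-g_n(z)^\top(\lambda I+G_n)^{-1}g_n(z), \tag{4.1}
$$
where $G_n=[K(\phi(z^\tau),\phi(z^{\tau'}))]_{\tau,\tau'\le n}$ and $g_n(z)=[K(\phi(z),\phi(z^\tau))]_{\tau\le n}$. The bonus is
$$
u_h^n=\min\big\{2H+2,\ \beta(\widetilde u_h^n/\lambda)^\theta\big\},\qquad \widetilde u_h^n=v_n[\phi_h^n]. \tag{4.2}
$$
Zheng et al. take $\theta=1$ in their equation (4.5) and $\theta=1/2$ in their Lemma E.1. Our proof covers both.

**Policy Update.** Dynamic programming gives a maximizer $\pi^{n+1}$ of $J(\cdot\,;\widehat r^n+u^n,\widehat{\mathcal P}^n)$.

The output $\widehat\pi$ is the uniform mixture of $\pi^2,\dots,\pi^{N+1}$.

## 5 Theory

Both assumptions are those of Zheng et al. (2023).

**Assumption 5.1** (Boundedness). *The set $\mathcal S$ is bounded, and its Lebesgue measure is a positive constant. Every $r\in\mathcal R$ takes values in $[0,1]$, and $\|\phi\|_\infty,\|\psi\|_\infty\le R$ for all $\phi\in\Phi$ and $\psi\in\Psi$.*

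**Assumption 5.2** (Covering Numbers). *Let $H_c(\epsilon)$ be the largest of the log $\epsilon$-covering numbers of $\mathcal R,\Phi,\Psi$ in $\|\cdot\|_\infty$. For some $C_{\rm net}>0$ and $\gamma\ge0$,*
$$
H_c(\epsilon)\le C_{\rm net}\big(1+\log(1/\epsilon)\big)\epsilon^{-\gamma},\qquad 0<\epsilon\le1.
$$

Let $\delta\in(0,1)$ and $\ell=\log(48HRN/\delta)$. Throughout, $N\ge2$ and $\ell\ge1$; the latter is automatic if the upper bound $R$ is at least $1/32$. Such a convention is implicit in the original statement, whose bound vanishes at $N=1$ and at $\ell=0$.

**Theorem 5.3** (Sample Complexity of ELNF). *Consider an MDP with neural dynamics that satisfies Assumptions 5.1 and 5.2 with $\gamma<2$. For any constants $C',C''>0$, run ELNF with*
$$
\lambda=C'm\,\ell\,N^{\gamma/(1+\gamma)},\qquad \beta=C''H\sqrt{|\mathcal A|\,m\,\ell}\;N^{3\gamma/(4+4\gamma)}.
$$
*With probability at least $1-\delta$,*
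$$
J(\pi^*;r^*,\mathcal P^*)-J(\widehat\pi;r^*,\mathcal P^*)\lesssim H^2|\mathcal A|\,\ell^{1/2}N^{(\gamma-2)/(4+4\gamma)}(\log N)^{(m+1)/2}. \tag{5.1}
$$
*In particular, on the same event,*
$$
J(\pi^*;r^*,\mathcal P^*)-J(\widehat\pi;r^*,\mathcal P^*)\lesssim H^5|\mathcal A|^2\,\ell^{5/2}N^{(2\gamma-1)/(2+2\gamma)}(\log N)^{m+1}. \tag{5.2}
$$

Theorem 5.3 of Zheng et al. is (5.2) for $\gamma<1/2$, with $C',C''$ determined by the regularity parameters. For that choice our constant depends only on $m$, $R$ and $C_{\rm net}$, as their statement requires.

## 6 Proof of Theorem 5.3

Set $\kappa=e^{2R^2}$ and define the reference distributions
$$
\nu_1=\delta_{s_{\rm init}}\otimes\mathcal U(\mathcal A),\qquad \nu_h=\mu\otimes\mathcal U(\mathcal A)\quad(h\ge2).
$$

**Lemma 6.1** (Coverage). *For every $\mathcal P\in\mathcal M^H$, policy $\pi$, step $h$ and function $f\ge0$,*
$$
\mathbb E_{\pi,\mathcal P}f(z_h)\le\kappa|\mathcal A|\,\nu_h(f).
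$$
*If $\pi_h$ is uniform, then also $\mathbb E_{\pi,\mathcal P}f(z_h)\ge\nu_h(f)/\kappa$.*

*Proof.* Since $\|\phi(z)-\psi(s')\|\le2R$, the numerator and the denominator of (3.1) lie in $[1/\kappa,1]$. Every density in $\mathcal M$ therefore takes values in $[1/\kappa,\kappa]$. For $h\ge2$, the density of $s_h$ is a mixture of such densities and obeys the same bounds. For $h=1$, the state is $s_{\rm init}$. Finally, any action distribution is at most $|\mathcal A|$ times the uniform one. $\square$

The lower bound says that the data cover $\nu_h$. From it we obtain the following estimates for the bonus and for the model error
$$
e_h^n(z)=|\widehat r_h^n(z)-r_h^*(z)|+\|\widehat{\mathcal P}_h^n(\cdot\mid z)-\mathcal P_h^*(\cdot\mid z)\|_1.
$$

**Lemma 6.2** (Model Error and Bonus). *With probability at least $1-\delta$, for all $(h,n)\in[H]\times[N]$,*
$$
\nu_h\big((e_h^n)^2\big)\lesssim\frac\lambda n,\qquad \nu_h(\widetilde u_h^n)\lesssim\frac{\lambda(\log N)^{m+1}}n.
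$$

*Proof.* The proof is given in Appendix B. $\square$

*Proof of Theorem 5.3.* Work on the event of Lemma 6.2. Fix $n$ and omit it from $\widehat r,\widehat{\mathcal P},e,u,\widetilde u$. For a policy $\pi$, let $V_h\in[0,H]$ be its value function in the true MDP, with $V_{H+1}=0$. Write $\mathcal P_hV(z)$ for the mean of $V$ under $\mathcal P_h(\cdot\mid z)$. The Bellman equation gives
$$
\mathbb E_{\pi,\widehat{\mathcal P}}\big[V_h(s_h)-V_{h+1}(s_{h+1})\big]=\mathbb E_{\pi,\widehat{\mathcal P}}\big[r_h^*(z_h)+(\mathcal P_h^*-\widehat{\mathcal P}_h)V_{h+1}(z_h)\big].
$$
Summing over $h$, we get
$$
\big|J(\pi;r^*,\mathcal P^*)-J(\pi;\widehat r,\widehat{\mathcal P})\big|\le J(\pi;He,\widehat{\mathcal P}). \tag{6.1}
$$
Split the suboptimality of $\pi^{n+1}$ as
$$
\begin{aligned}
J(\pi^*;r^*,\mathcal P^*)-J(\pi^{n+1};r^*,\mathcal P^*)
={}&\underbrace{J(\pi^*;r^*,\mathcal P^*)-J(\pi^*;\widehat r+u,\widehat{\mathcal P})}_{\text{Term (a)}}\\
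&+\underbrace{J(\pi^*;\widehat r+u,\widehat{\mathcal P})-J(\pi^{n+1};\widehat r+u,\widehat{\mathcal P})}_{\text{Term (b)}}\\
&+\underbrace{J(\pi^{n+1};\widehat r+u,\widehat{\mathcal P})-J(\pi^{n+1};r^*,\mathcal P^*)}_{\text{Term (c)}}.
\end{aligned}
$$
By (6.1) and $u\ge0$, Term (a) is at most $J(\pi^*;He,\widehat{\mathcal P})$. Term (b) is nonpositive by the choice of $\pi^{n+1}$. By (6.1), Term (c) is at most $J(\pi^{n+1};He+u,\widehat{\mathcal P})$.

Cauchy–Schwarz and Lemma 6.1 give $\mathbb E_{\pi,\widehat{\mathcal P}}f(z_h)\le\sqrt{\kappa|\mathcal A|\nu_h(f^2)}$ for every $\pi$. Moreover $\widetilde u_h/\lambda\le1/\lambda\le1/C'$, so $u_h^2\lesssim\beta^2\widetilde u_h/\lambda$ for both values of $\theta$. By Lemma 6.2, the suboptimality of $\pi^{n+1}$ is therefore at most
$$
\sqrt{\kappa|\mathcal A|}\sum_{h=1}^H\Big(2H\sqrt{\nu_h(e_h^2)}+\sqrt{\nu_h(u_h^2)}\Big)
\lesssim H\sqrt{\frac{|\mathcal A|}n}\Big(H\sqrt\lambda+\beta(\log N)^{(m+1)/2}\Big). \tag{6.2}
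$$
The tuning parameters satisfy $H\sqrt\lambda\lesssim\beta$. Average (6.2) over $n$, use $\sum_{n\le N}n^{-1/2}\le2\sqrt N$, and substitute $\beta$. This gives (5.1). Since $(\gamma-2)/(4+4\gamma)\le(2\gamma-1)/(2+2\gamma)$, (5.2) follows. $\square$

**Role of Optimism.** The derivation of (6.2) is valid for every $\beta\ge0$. It thus covers the different value of $\beta$ in Appendix E of Zheng et al., and it shows that (5.1) also holds without a bonus.

**Role of Boundedness.** Our constant is exponential in $R^2$. The original proof has such a dependence too: its bound (E.12) contains a ratio of normalizing constants, which the estimates given there bound by $e^{8R^2}$. Our argument does not extend to kernels that may vanish, such as those allowed in their Definition D.1. These lie outside their Theorem 5.3.

# Appendix

## A Properties of the Bonus

**Lemma A.1.** *For any points $z^1,\dots,z^N$ and any $\phi,\phi'\in\Phi$, the functions (4.1) satisfy:*

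1. *$1=v_0[\phi]\ge v_1[\phi]\ge\dots\ge v_N[\phi]\ge0$.*
2. *If $\|\phi'-\phi\|_\infty\le\epsilon$, then $v_n[\phi']\le3v_n[\phi]+3\epsilon^2(1+n/\lambda)$.*
3. *$\sum_{\tau=1}^Nv_{\tau-1}[\phi](z^\tau)\lesssim\lambda(\log N)^{m+1}$.*

*Proof.* Taylor expansion gives
$$
K(x,y)=e^{-\|x\|^2/2}e^{-\|y\|^2/2}\sum_{j\ge0}\frac{\langle x,y\rangle^j}{j!}=\langle k(x),k(y)\rangle,
\qquad k(x)=e^{-\|x\|^2/2}\Big(\frac{x^{\otimes j}}{\sqrt{j!}}\Big)_{j\ge0}. \tag{A.1}
$$
The map $k$ is 1-Lipschitz, because $\|k(x)-k(y)\|^2=2-2K(x,y)\le\|x-y\|^2$. Completing the square shows that
$$
v_n[\phi](z)=\min_{w\in\mathbb R^n}\Big\{\Big\|k(\phi(z))-\sum_{\tau=1}^nw_\tau k(\phi(z^\tau))\Big\|^2+\lambda\|w\|^2\Big\}. \tag{A.2}
$$

**Part 1.** The objective in (A.2) is nonnegative, and appending a zero to $w$ preserves its value.

**Part 2.** Let $w$ attain the minimum in (A.2), so that $\lambda\|w\|^2\le1$. Replacing $\phi$ by $\phi'$ increases the first norm by at most $\epsilon+\epsilon\sum_\tau|w_\tau|\le\epsilon+\epsilon\sqrt{n/\lambda}$. Now apply $(a+b+c)^2\le3(a^2+b^2+c^2)$.

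**Part 3.** Write $t_\tau=v_{\tau-1}[\phi](z^\tau)\in[0,1]$. The Schur complement formula gives $\det(\lambda I+G_\tau)=(\lambda+t_\tau)\det(\lambda I+G_{\tau-1})$. Since $\log(1+x)\ge x/(1+x)$,
$$
\sum_{\tau=1}^Nt_\tau\le(1+\lambda)\sum_{\tau=1}^N\log(1+t_\tau/\lambda)=(1+\lambda)\log\det(I+G_N/\lambda). \tag{A.3}
$$
Let $q=\lceil\log_2N\rceil$. Split $G_N=A+B$ into the terms $j<q$ and $j\ge q$ of (A.1). Both parts are Gram matrices. There are at most $q^m$ monomials of degree less than $q$ in $m$ variables, so $\operatorname{rank}A\le q^m$. Each diagonal entry of $B$ has, for some $0\le y\le R^2$, the form
$$
e^{-y}\sum_{j\ge q}\frac{y^j}{j!}\le2^{-q}e^{-y}\sum_{j\ge0}\frac{(2y)^j}{j!}\le\frac{e^{R^2}}N.
$$
Hence $\operatorname{tr}B\le e^{R^2}$.

Hadamard's inequality bounds the determinant of a positive definite matrix by the product of its diagonal entries. Apply it in an orthonormal eigenbasis $b_1,\dots,b_N$ of $A$. We always have $b_i^\top G_Nb_i\le\operatorname{tr}G_N=N$, and $b_i^\top G_Nb_i=b_i^\top Bb_i$ for all but at most $q^m$ indices. Thus
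$$
\log\det(I+G_N/\lambda)\le q^m\log(1+N/\lambda)+e^{R^2}/\lambda.
$$
Together with (A.3) and $\lambda\ge C'$, this proves Part 3. $\square$

## B Proof of Lemma 6.2

We need one concentration inequality.

**Lemma B.1.** *Let $X_1,\dots,X_n$ be bounded real random variables adapted to a filtration $(\mathcal F_\tau)$, and write $\mathbb E_\tau=\mathbb E[\,\cdot\mid\mathcal F_{\tau-1}]$. For any $L>0$, with probability at least $1-e^{-L}$,*
$$
\sum_{\tau=1}^n\mathbb E_\tau\big[1-e^{-X_\tau}\big]\le\sum_{\tau=1}^nX_\tau+L. \tag{B.1}
$$

*Proof.* The product $\prod_\tau\big(e^{-X_\tau}/\mathbb E_\tau e^{-X_\tau}\big)$ has mean one. By Markov's inequality, it is at most $e^L$ with probability at least $1-e^{-L}$. Take logarithms and use $-\log y\ge1-y$. $\square$

*Proof of Lemma 6.2.* Put
$$
\epsilon=N^{-1/(1+\gamma)},\qquad L=2H_c(\epsilon/2)+\log(3HN/\delta).
$$
Cover each class by balls of radius $\epsilon/2$, and choose one member of the class from each ball that meets it. This gives $\epsilon$-nets $\mathcal R_\epsilon\subset\mathcal R$, $\Phi_\epsilon\subset\Phi$ and $\Psi_\epsilon\subset\Psi$, each of size at most $e^{H_c(\epsilon/2)}$. We have $N\epsilon=\epsilon^{-\gamma}=N^{\gamma/(1+\gamma)}$ and $\log(3HN/\delta)\lesssim\ell$, so Assumption 5.2 yields
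$$
L+N\epsilon\lesssim\lambda. \tag{B.2}
$$

Fix $(h,n)$, write $z^\tau=z_{h,1}^\tau$, and let $\mathcal F_\tau$ be the history of the first $\tau$ iterations. Given $\mathcal F_{\tau-1}$, the pair $z^\tau$ is generated by a fixed policy that is uniform at step $h$. By Lemma 6.1, every function $f\ge0$ determined by $\mathcal F_{\tau-1}$ satisfies
$$
\nu_h(f)\le\kappa\,\mathbb E_\tau f(z^\tau). \tag{B.3}
$$
For all $r\in\mathcal R_\epsilon$, $\phi\in\Phi_\epsilon$ and $\psi\in\Psi_\epsilon$, apply Lemma B.1 to the three sequences
$$
X_\tau=|r-r_h^*|(z^\tau),\qquad
X_\tau=v_{\tau-1}[\phi](z^\tau),\qquad
X_\tau=\frac12\sum_{i=1}^2\log\frac{\mathcal P_h^*(\bar s_{h,i}^\tau\mid z_{h,i}^\tau)}{\mathcal P_{\phi,\psi}(\bar s_{h,i}^\tau\mid z_{h,i}^\tau)}.
$$
Over all $(h,n)$ there are at most $3HNe^{2H_c(\epsilon/2)}=\delta e^L$ sequences. With probability at least $1-\delta$, (B.1) holds for all of them. We work on this event, on which net elements may be selected after seeing the data.

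The first two sequences have the form $X_\tau=f_\tau(z^\tau)$, where $f_\tau$ takes values in $[0,1]$ and is determined by $\mathcal F_{\tau-1}$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, (B.1) and (B.3) give
$$
\sum_{\tau=1}^n\nu_h(f_\tau)\le2\kappa\Big(\sum_{\tau=1}^nf_\tau(z^\tau)+L\Big). \tag{B.4}
$$

**Reward.** Rewards are deterministic and $r_h^*\in\mathcal R$, so $\widehat r_h^n=r_h^*$ on the data. Choose $r\in\mathcal R_\epsilon$ within $\epsilon$ of $\widehat r_h^n$. By (B.4) and (B.2),
$$
\nu_h\big(|\widehat r_h^n-r_h^*|^2\big)\le\epsilon+\nu_h\big(|r-r_h^*|\big)\le\epsilon+\frac{2\kappa(n\epsilon+L)}n\lesssim\frac\lambda n.
$$

**Bonus.** Choose $\phi\in\Phi_\epsilon$ within $\epsilon$ of $\phi_h^n$. By (B.4), (B.2), and Parts 1 and 3 of Lemma A.1,
$$
n\,\nu_h(v_n[\phi])\le\sum_{\tau=1}^n\nu_h(v_{\tau-1}[\phi])\lesssim\lambda(\log N)^{m+1}.
$$
Part 2 gives $\widetilde u_h^n\le3v_n[\phi]+3\epsilon^2(1+n/\lambda)$. By (B.2), the last term is $\lesssim\epsilon\lesssim\lambda/n$. This proves the bound on $\nu_h(\widetilde u_h^n)$.

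**Transition.** Choose $\phi\in\Phi_\epsilon$ and $\psi\in\Psi_\epsilon$ within $\epsilon$ of $\phi_h^n$ and $\psi_{h+1}^n$, and let $\mathcal P=\mathcal P_{\phi,\psi}$. This replacement changes the exponent $\|\phi(z)-\psi(s')\|^2/2$ by at most $4R\epsilon$. It therefore changes the logarithm of the denominator in (3.1) by at most the same amount. As all densities are at most $\kappa$,
$$
|\log\mathcal P-\log\widehat{\mathcal P}_h^n|\le8R\epsilon,\qquad|\mathcal P-\widehat{\mathcal P}_h^n|\le8\kappa R\epsilon. \tag{B.5}
$$
The likelihood of $\widehat{\mathcal P}_h^n$ is at least that of $\mathcal P_h^*$, so the third sequence satisfies $\sum_{\tau\le n}X_\tau\le8Rn\epsilon$.

Let $\alpha(z)=\int\sqrt{\mathcal P(s'\mid z)\mathcal P_h^*(s'\mid z)}\,\mu(ds')\in[0,1]$. The two tuples in $X_\tau$ come from different episodes and are independent given $\mathcal F_{\tau-1}$. Hence
$$
\mathbb E_\tau e^{-X_\tau}=\mathbb E_\tau\alpha(z_{h,1}^\tau)\cdot\mathbb E_\tau\alpha(z_{h,2}^\tau)\le\mathbb E_\tau\alpha(z^\tau).
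$$
Now (B.1)–(B.3) give $n\,\nu_h(1-\alpha)\le\kappa(8Rn\epsilon+L)\lesssim\lambda$. At each $z$, Cauchy–Schwarz gives
$$
\|\mathcal P-\mathcal P_h^*\|_1^2\le\int\big(\sqrt{\mathcal P}-\sqrt{\mathcal P_h^*}\big)^2d\mu\int\big(\sqrt{\mathcal P}+\sqrt{\mathcal P_h^*}\big)^2d\mu\le8(1-\alpha).
$$
With (B.5), it follows that
$$
\nu_h\big(\|\widehat{\mathcal P}_h^n-\mathcal P_h^*\|_1^2\big)\le16\,\nu_h(1-\alpha)+2(8\kappa R\epsilon)^2\lesssim\frac\lambda n.
$$
Combining this with the reward estimate gives $\nu_h((e_h^n)^2)\lesssim\lambda/n$. $\square$
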